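# The cost of beating Bayes AMP with first order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order methods cannot outperform Bayes approximate message passing (AMP), even in the "hard phase" where far better estimators exist. This locates an obstacle without measuring it. We measure it in rank-one matrix estimation, for algorithms that make $o(n)$ adaptive matrix-vector products per run.

The largest probability with which one run attains a given accuracy decays as $e^{-n\Gamma}$. We determine $\Gamma$ exactly, by a Parisi formula whose order parameter is at least one. Near a nondegenerate algorithmic threshold, the number of restarts needed on a typical instance is $e^{\Theta(n\Delta)}$, where $\Delta$ is the barrier of the replica symmetric potential. The upper bound comes from a new algorithm with this running time. For sparse PCA with $k$ nonzero entries, the optimal number of restarts is $\exp\{(c+o(1))(k^2/n)\log(n/k)\}$, with an explicit constant $c$.

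## 1 Introduction

Many high-dimensional estimation problems have a *hard phase*: a range of signal-to-noise ratios in which the Bayes estimator is accurate and all known efficient algorithms are not. Celentano, Montanari and Wu [CMW20] explained this for a broad class of algorithms. They proved that no general first order method (GFOM) with a bounded number of iterations has smaller asymptotic error than Bayes AMP.

Such a theorem treats all points of the hard phase alike. A problem just below the threshold should nevertheless be much easier than one far below it. Statistical physics suggests that the difficulty is exponential in the dimension, at a rate set by a free energy barrier [ZK16]. This leads to our question: *how much does it cost a first order method to beat Bayes AMP?*

We study the symmetric rank-one version of the matrix model of [CMW20]:
$$X=\frac{\sqrt\lambda}{n}\,\theta\theta^{\mathsf T}+W\in\mathbb R^{n\times n}.$$
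The entries of $\theta$ are i.i.d. with law $\mu$. The noise $W$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. The accuracy of a vector $v$ is its squared overlap
$$Q(v)=\frac{\langle\theta,v\rangle^2}{n\|v\|^2},\qquad Q(0)=0.$$

A *first order method with $T$ queries* draws a random seed, adaptively chooses $v_1,\dots,v_T$, observes each $Xv_t$ exactly, and outputs $\hat\theta$. All other operations are arbitrary measurable maps, so GFOMs are included. Unless stated otherwise, $T=o(n)$. We write "whp" for "with probability tending to one".

Fix a target overlap $q$ beyond the reach of Bayes AMP. There are three natural ways to pay for it.

- **Luck.** Run the method once. We ask for the best exponential rate of $\mathbb P(Q(\hat\theta)\ge q)$.
- **Time.** Restart the method with fresh seeds on the same data. Let $\gamma(q)$ be the infimum of those $\gamma$ for which some method satisfies $\mathbb P(Q(\hat\theta)\ge q\mid\theta,X)\ge e^{-\gamma n}$ whp.
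- **Side information.** Let the seed have a law $P_\theta$ that depends on $\theta$ but not on $W$. Let $R(q)$ be the infimum of those $R$ for which some method succeeds whp, with $\log(\mathrm dP_\theta/\mathrm dP_0)\le Rn$ whp for a reference law $P_0$. Any message of $Rn$ nats about $\theta$ qualifies.

We compute the first rate exactly. We find the order of all three near the threshold, where they can be different powers of the distance to it. The free energy barrier turns out to govern time.

Section 2 presents two examples, Section 3 states the general results, and Section 4 returns to the examples. Section 5 proves the general results, with technical steps deferred to the appendices.

## 2 Two examples

### Example #1: Unbalanced communities

Let $\mu$ be the two-point law with mean zero and variance one that gives mass $p$ to its larger value. This is the Gaussian version of a block model with communities of relative sizes $p$ and $1-p$.

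Bayes AMP achieves positive overlap only for $\lambda>1$. If $p<1/2-1/\sqrt{12}$, the Bayes estimator also does so for some $\lambda<1$ [LM19]. Computing it by enumeration takes time $e^{\Omega(n)}$, with an exponent that does not improve as $\lambda\uparrow1$. How quickly should the exponent vanish?

### Example #2: Sparse PCA

Let $\theta=\sigma/\sqrt\rho$, where $\rho=k/n$ and the $\sigma_i$ are i.i.d. with law $(1-\rho)\delta_0+\frac\rho2(\delta_1+\delta_{-1})$. No polynomial-time algorithm is known when $\lambda<1$ and $\sqrt n\ll k\ll n$.

The algorithms of [DKWB19, HSV20] enumerate small candidate subsets of the support, and [DKWB19] obtains running time $\exp(\tilde O(k^2/n))$. That algorithm is a first order method with restarts. What is the best exponent within this class?

## 3 Main results

In this section $\mu$ is fixed, is not a point mass, and is supported on $[-K,K]$.

Let $\Theta\sim\mu$, and let $B$ be an independent Brownian motion. Define
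$$Y_s=s\Theta+B_s,\qquad m_s=\mathbb E[\Theta\mid Y_s],\qquad f(s)=\mathbb E[m_s^2].$$
We use the same symbols for the $n$-dimensional channel $Y_s=s\theta+B_s$ and its posterior mean. The function $f$ is smooth on $[0,\infty)$, and $f'(s)=\mathbb E[\operatorname{Var}(\Theta\mid Y_s)^2]>0$ [GWSV11].

With Gaussian side information of strength $\eta$, Bayes AMP follows the state evolution $s\mapsto\eta+\lambda f(s)$ and has overlap $f(s)$ [MW22]. As $\eta\downarrow0$, it stops at
$$s_*=s_*(\lambda)=\inf\{s\ge0:\lambda f(s)<s\},\qquad q_{\rm AMP}=f(s_*)=s_*/\lambda .$$

### 3.1 The probability of success

Put $S=\lambda q$. For a step function $x:[0,S]\to[1,\infty)$, let $\Phi_x$ be the Cole–Hopf solution of
$$\partial_s\Phi+\tfrac12\big(\partial_z^2\Phi+x(s)(\partial_z\Phi)^2\big)=0,\qquad \Phi(S,z)=\log\int e^{z\vartheta-S\vartheta^2/2}\,\mu(\mathrm d\vartheta). \tag{1}$$
Define
$$\mathcal P(x)=\frac1{2\lambda}\int_0^S(x(s)-1)\,s\,\mathrm ds-\Phi_x(0,0),\qquad \Gamma(q)=\sup_{x\ge1}\mathcal P(x). \tag{2}$$

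**Theorem 1.** *Let $0<q<\mathbb E[\Theta^2]$.*

*(a) Every first order method with $o(n)$ queries satisfies $\mathbb P(Q(\hat\theta)\ge q)\le e^{-n\Gamma(q)+o(n)}$.*

*(b) For each $\delta>0$, some method with a bounded number of queries satisfies $\mathbb P(Q(\hat\theta)\ge q-\delta)\ge e^{-n(\Gamma(q)+\delta)}$ for all large $n$.*

*(c) $\Gamma(q)=0$ if and only if $q\le q_{\rm AMP}$.*

The optimality of Bayes AMP thus describes the zero set of $\Gamma$.

### 3.2 The running time

We call $\lambda_c$ a *nondegenerate threshold* if $s_c=\lim_{\lambda\uparrow\lambda_c}s_*(\lambda)$ satisfies
$$\lambda_cf'(s_c)=1,\qquad f''(s_c)>0 .$$
Let $s_+$ be the first fixed point of $\lambda_cf$ above $s_c$. At $\lambda_c$, the AMP overlap jumps from $f(s_c)$ to at least $f(s_+)$.

For $\lambda$ slightly below $\lambda_c$, the fixed point $s_*$ is followed by an unstable one, $s_u$. These are a local minimum and a local maximum of the replica symmetric potential $s^2/(4\lambda)-\frac12\int_0^sf$. The barrier between them has height
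$$\Delta=\frac12\int_{s_*}^{s_u}\Big(\frac s\lambda-f(s)\Big)\mathrm ds .$$

**Theorem 2.** *Let $\lambda_c$ be a nondegenerate threshold, and let $f(s_c)<q<f(s_+)$. The following hold for all small $\varepsilon=\lambda_c-\lambda>0$, with constants independent of $\varepsilon$.*

*(a) $c\Delta\le\gamma(q)\le C\Delta$.*

*(b) An algorithm with running time $e^{Cn\Delta}\operatorname{poly}(n)$ outputs a single vector $\hat\theta$ with $Q(\hat\theta)\ge q$ whp.*

*(c) The three costs have the following orders.*

| | $s_c>0$ | $s_c=0$ |
|---|---|---|
| luck, $\Gamma(q)$ | $\varepsilon^2$ | $\varepsilon^3$ |
| time, $\gamma(q)\asymp\Delta$ | $\varepsilon^{3/2}$ | $\varepsilon^3$ |
| side information, $R(q)$ | $\varepsilon$ | $\varepsilon^2$ |

Running time counts real arithmetic operations, Gaussian samples and evaluations of scalar posterior moments.

The last two rows show that guessing side information about $\theta$ is suboptimal, whatever its form. Our algorithm guesses along directions chosen from the data. These are the roughly $n\Delta$ directions in which the AMP fixed point is nearly unstable.

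### 3.3 Discussion

The closest results are [CMW20] and its extension to nonseparable iterations by Montanari and Wu [MW22]. Bayes AMP is also optimal among polynomial estimators of constant degree [MW25], of degree $o(n^{1/60})$ [Li26], and, at a stable fixed point, of degree $o(n)$ [FJSW26]. The last result suggests that beating AMP takes exponential time, but it does not give an exponent.

Free energy barriers have been connected to slow mixing in [GJS19, BWZ20], and to low-degree bounds in [BEH+22, TWZ26]. On the other hand, [AFUZ19] argues that the hard phase is glassy, so the relevance of the replica symmetric barrier is not obvious. We know of no earlier algorithm whose exponent has the order of $\Delta$.

Formula (2) resembles the extended Parisi formula for optimizing spin glasses [EMS21, HS22], where the order parameter need not be monotone. Our proof uses the control representation of [AC15], and a martingale dual like those of [EMS21, Mou23]. The strategy parallels the treatment of coding above capacity in [Ari73, DK79].

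Several other ideas are borrowed. Orthogonalizing the queries is as in [SER18, MW22]. Guessing when message passing stalls is the idea of the Maxwell decoder [MMU08], and searching a leading eigenspace is as in [ABS10]. Our sparse algorithm combines subset guessing [AKS98, DKWB19] with message passing of the kind in [DM15].

Our results have three limitations. We do not treat regression or higher rank. Theorem 2 determines $\gamma$ only up to constants. The lower bounds on time concern independent restarts followed by an arbitrary selection rule, and they do not cover methods whose runs exchange information.

## 4 Applying the general results

### Example #1: Unbalanced communities

Here $f(0)=0$, $f'(0)=1$ and $f''(0)=\mathbb E[\Theta^3]^2-2$ [GWSV11]. Since $\mathbb E[\Theta^3]^2=(1-2p)^2/(p(1-p))$, Theorem 2 applies with $\lambda_c=1$ and $s_c=0$.

**Corollary 1.** *Let $p<1/2-1/\sqrt{12}$ and $0<q<f(s_+)$. For $\lambda<1$ close to one, overlap $q$ can be attained in time $e^{C(1-\lambda)^3n}\operatorname{poly}(n)$. Every first order method needs at least $e^{c(1-\lambda)^3n}$ restarts to attain it.*

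### Example #2: Sparse PCA

The prior now depends on $n$, but the same tools apply and give a sharp constant. For $0<\lambda<1$, set
$$c(\lambda)=\max_{\tau\ge0}\Big(\frac\tau\lambda-\sinh\tau\Big)=\frac{\operatorname{arccosh}(1/\lambda)-\sqrt{1-\lambda^2}}{\lambda},\qquad \mathcal E_n=\frac{k^2}{n}\log\frac nk .$$

**Theorem 3.** *Fix $\lambda,q\in(0,1)$. Suppose that $k/n\to0$ and $k^2/(n\log n)\to\infty$.*

*(a) Every first order method with $o(k^2/n)$ queries satisfies $\mathbb P(Q(\hat\theta)\ge q)\le e^{-(c(\lambda)-o(1))\mathcal E_n}$.*

*(b) There is a method with $O(\log n)$ queries such that $e^{(c(\lambda)+o(1))\mathcal E_n}$ restarts, followed by a selection step, give $Q(\hat\theta)=1-o(1)$ whp. The total running time is $e^{(c(\lambda)+o(1))\mathcal E_n}$.*

By a union bound, part (a) shows that the number of restarts in (b) is optimal.

## 5 Proof of main results

We first show that queries to $X$ amount to watching the channel $Y$, with one condition. To reach time $s$, the method must already hold an estimate of overlap $s/\lambda$. Define the *gain* of a vector by
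$$G(u)=\frac{2\langle\theta,u\rangle-\|u\|^2}{n}\le Q(u).$$

### 5.1 From queries to the Gaussian channel

We may take the queries orthonormal and, by adding one query, put the output in their span. Let $P_t$ project onto the span of $v_1,\dots,v_t$. Set $a_t=\langle\theta,v_t\rangle/\sqrt n$, so that $Q(\hat\theta)\le\|a\|^2$.

Condition on $\theta$ and the history before query $t$. The compression of $W$ to the range of $P_{t-1}^\perp$ is still GOE. Hence $\sqrt nP_t^\perp Wv_t$ is standard Gaussian on the range of $P_t^\perp$, and $U=\sqrt n\,v_t^{\mathsf T}Wv_t$ is an independent $\mathsf N(0,2)$ variable.

Let $U'$ be an independent copy of $U$. Extend $\sqrt nP_t^\perp Wv_t$ to a vector $g_t$, using $(U+U')/2$ along $v_t$ and fresh standard noise along the earlier queries. The $g_t$ are i.i.d. $\mathsf N(0,I_n)$. The answer $Xv_t$ is a function of the earlier answers, the independent noise $(U-U')/2$, and
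$$y_t=\sqrt\lambda\,a_t\theta+g_t. \tag{3}$$

**Lemma 1.** *Let the prior be arbitrary, and let $(\theta,\text{seed})$ be independent of $W$. Fix $\eta\in(0,1)$, $0\le\ell\le T$, $\alpha\in\mathbb R^\ell$ and a measurable set $\mathcal A$. Put $s_0=\lambda\|\alpha\|^2$ and*
$$\mathcal T=\Big\{\|\theta\|^2\le K^2n,\quad \|a_{\le\ell}-\alpha\|\le\eta,\quad \big(\theta,\text{seed},\sqrt\lambda\textstyle\sum_{t\le\ell}\alpha_ty_t\big)\in\mathcal A\Big\}.$$
*Then, with $C=C(\lambda,K)$,*
$$\mathbb P(Q(\hat\theta)\ge q,\,\mathcal T)\le\Big(\frac C\eta\Big)^Te^{C\eta n}\,\sup_u\mathbb P\Big((\theta,\text{seed},Y_{s_0})\in\mathcal A,\ \ G(u_s)\ge\frac s\lambda-C\eta\ \ \forall s\le\lambda q\Big)^{1-\eta}.$$
*The supremum is over bounded processes adapted to $Y$, the seed and independent randomness.*

*Proof.* Take a net of at most $(C/\eta)^T$ vectors $\bar a$ with $\bar a_{\le\ell}=\alpha$, such that on $\mathcal T$ one of them is within $2\eta$ of $a$. Fix $\bar a$. Let $E$ be the event on the left side, intersected with $\{\|a-\bar a\|\le2\eta\}$.

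Let $\bar{\mathbb P}$ be the law obtained by replacing $a_t$ with $\bar a_t$ in (3). Then $\mathrm d\mathbb P/\mathrm d\bar{\mathbb P}=e^{H-V/2}$, where
$$H=\sqrt\lambda\sum_t(a_t-\bar a_t)\langle\theta,\,y_t-\sqrt\lambda\,\bar a_t\theta\rangle,\qquad V=\lambda\|a-\bar a\|^2\|\theta\|^2 .$$
Given $\theta$, the sequence $a_t$ is predictable, so $\bar{\mathbb E}\,e^{H/\eta-V/(2\eta^2)}=1$. On $E$ we have $V\le C\eta^2n$. Hölder's inequality gives $\mathbb P(E)\le e^{C\eta n}\,\bar{\mathbb P}(E)^{1-\eta}$.

Under $\bar{\mathbb P}$, the vectors $\sqrt\lambda\,\bar a_ty_t$ are the increments of $Y$ between the times $r_t=\lambda\sum_{j\le t}\bar a_j^2$. If $\bar a_t=0$, then $y_t$ is independent noise. Set
$$u_s=\sqrt n\sum_{j\le t}\bar a_jv_j\qquad\text{for }r_{t-1}\le s<r_t,$$
and use the full sum for $s\ge r_T$. This process is adapted, because $v_t$ is chosen before $y_t$ is seen. On $E$ we have $G(u_s)\ge r_t/\lambda-C\eta$ and $r_T/\lambda\ge q-C\eta$. Summing over the net proves the lemma. ∎

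### 5.2 From the Gaussian channel to algorithms

To analyze restarts, we let a helper who knows $(\theta,X)$ draw parts of the seed from a different law. We call these parts *hints*. Their *cost* is the log-likelihood ratio of the helper's law to the original law.

**Lemma 2.** *Suppose that, with hints, whp an event $E$ occurs and the cost is at most $c_n$. Then, without hints, $\mathbb P(E\mid\theta,X)\ge e^{-c_n}/2$ whp.*

*Proof.* Whp over $(\theta,X)$, the helper's law gives mass at least $1/2$ to $E\cap\{\text{cost}\le c_n\}$. Change measure on this set. ∎

**Lemma 3.** *Suppose $\|\theta\|^2\le K^2n$ whp, and fix $\eta_0\ge0$. With hints of cost $\eta_0K^2n+O(T\log n)$, a method can be coupled with $Y$ so that whp, after each query $t$, it knows $Y_s$ for all*
$$s\le\eta_0+\lambda\|P_t\theta\|^2/n-1/n .$$
*The hints depend only on $\theta$ and the history.*

*Proof.* The first hint replaces a standard Gaussian vector by one with mean $\sqrt{\eta_0}\,\theta$. This supplies $Y_{\eta_0}$.

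At query $t$, the helper supplies $a_t$ rounded to a multiple $\tilde a_t$ of $n^{-3}$, in place of a uniform guess. To $\sqrt nP_t^\perp Xv_t$, the method adds $\sqrt{\lambda n}\,\tilde a_t\sum_{j\le t}\tilde a_jv_j$ and fresh standard noise on the range of $P_t$. The conditional law of the result is within $O(n^{-2})$ of $\mathsf N(\sqrt\lambda\,\tilde a_t\theta,I_n)$ in total variation.

After scaling, this is an increment of $Y$ of predictable length $\lambda\tilde a_t^2$. Intermediate times are filled in with Brownian bridges. ∎

**The AMP stage.** Fix $\eta_0>0$ and $\ell$. Let $t_0=\eta_0/2$ and $t_{j+1}=\eta_0/2+\lambda f(t_j)$, and query $m_{t_0},\dots,m_{t_{\ell-1}}$ in turn. The martingale property and the law of large numbers give
$$\langle m_{t_i},m_{t_j}\rangle/n\to f(t_i\wedge t_j),\qquad\langle\theta,m_{t_j}\rangle/n\to f(t_j).$$
It follows that
$$\|P_{j+1}\theta-m_{t_j}\|=o_{\mathbb P}(\sqrt n), \tag{4}$$
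so Lemma 3 supplies each vector in time. Moreover, $a_{\le\ell}$ converges to a deterministic $\alpha$ with $\|\alpha\|^2=f(t_{\ell-1})$.

The $t_j$ increase to the first root of $t=\eta_0/2+\lambda f(t)$. This root exceeds $s_*$ and tends to $s_*$ as $\eta_0\downarrow0$.

### 5.3 The Parisi formula

*Proof of Theorem 1(a).* Fix $x\ge1$ and a process $u$ as in Lemma 1. Let $\mathbb P_0$ be the law under which $Y$ is a standard Brownian motion. Define
$$Z_s=Y_s+\int_0^s(x-1)u,\qquad \mathcal N_s=\exp\Big\{\sum_{i=1}^n\Phi_x(s,Z_{s,i})-\frac12\int_0^s(x-1)\|u\|^2\Big\}.$$
By Itô's formula and (1), the drift of $\mathcal N$ under $\mathbb P_0$ is
$$-\tfrac12(x(s)-1)\,\mathcal N_s\sum_i\big(u_{s,i}-\partial_z\Phi_x(s,Z_{s,i})\big)^2\le0 .$$
Thus $\mathcal N$ is a supermartingale.

Given $\theta$, the channel has density $e^{\langle\theta,Y_S\rangle-S\|\theta\|^2/2}$ with respect to $\mathbb P_0$. Integrating over $\theta$, we obtain
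$$\mathbb E\exp\Big\{\frac n2\int_0^S(x(s)-1)\,G(u_s)\,\mathrm ds\Big\}=\mathbb E_0\,\mathcal N_S\le e^{n\Phi_x(0,0)}.$$
By Markov's inequality, the probability that $G(u_s)\ge s/\lambda-C\eta$ for all $s\le S$ is at most $e^{-n(\mathcal P(x)-C_x\eta)}$. Apply Lemma 1 with $\ell=0$. Let $n\to\infty$ and then $\eta\to0$, and optimize over $x$. ∎

In particular $\Gamma(q)<\infty$. Indeed, the all-ones output succeeds when all $\theta_i$ have the same sign and satisfy $\theta_i^2>q$, and this has probability at least $e^{-Cn}$.

Part (b) is proved in Appendix A. Appendix B proves the following explicit bounds.

**Lemma 4.** *For $s<\lambda q$,*
$$\Gamma(q)\ge\frac{\big(\sqrt{s/\lambda}-\sqrt{f(s)}\big)_+^2}{16K^2},\qquad R(q)\ge\frac{s/\lambda-f(s)}{2K^2}.$$
*If also $s>s_*$, then*
$$\gamma(q)\ge\frac{\big(\sqrt{(s-s_*)/\lambda}-\sqrt{f(s)-f(s_*)}\big)_+^2}{16K^2}.$$

*Proof of Theorem 1(c).* If $q>q_{\rm AMP}$, the first bound gives $\Gamma(q)>0$. If $q\le q_{\rm AMP}$, the AMP stage reaches $q$ at arbitrarily small cost per coordinate. Lemma 2 and part (a) then give $\Gamma(q)\le0$, while $\mathcal P(1)=0$. ∎

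### 5.4 Crossing the barrier

We now prove Theorem 2. Let $\kappa=1-\lambda f'(s_*)$, and fix $s_q<s_+$ with $f(s_q)>q$.

The function $\lambda f(s)-s$ is uniformly convex near $s_c$, and $s_*<s_u$ are its two roots there. Hence
$$s_u-s_*\asymp\kappa,\qquad\Delta\asymp\kappa^3,\qquad\kappa\asymp\begin{cases}\sqrt\varepsilon&s_c>0,\\ \varepsilon&s_c=0.\end{cases}$$
Since $\lambda_cf(s)>s$ on $(s_c,s_q]$, for small $\varepsilon$ we also have
$$\lambda f(s)-s\ge-\kappa(s-s_*)+c(s-s_*)^2\qquad(s_*\le s\le s_q). \tag{5}$$

**Lower bounds.** At $s=(s_*+s_u)/2$ we have $s/\lambda-f(s)\asymp\kappa^2$. Lemma 4 gives $\gamma(q)\ge c\kappa^3$ and $R(q)\ge c\kappa^2$. If $s_c=0$, it also gives $\Gamma(q)\ge c\varepsilon^3$. If $s_c>0$, the choice $s=s_c$ gives $\Gamma(q)\ge c\varepsilon^2$.

**Upper bounds for side information and luck.** By (5), Bayes AMP reaches $q$ with Gaussian side information of strength $C\kappa^2$. Thus $R(q)\le C\kappa^2$.

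At $\lambda'=\lambda_c+\varepsilon$ we have $s_*(\lambda')\ge s_+$, so the AMP stage reaches $q$ at arbitrarily small cost per coordinate. Under $\lambda'$, the log-likelihood ratio of $(\theta,X)$ between $\lambda'$ and $\lambda$ is at most $C\varepsilon^2n$ whp. A change of measure and Theorem 1(a) give $\Gamma(q)\le C\varepsilon^2$.

Theorem 1(a) also gives $\Gamma(q)\le\gamma(q)$. It remains to construct the algorithm and show that $\gamma(q)\le C\kappa^3$.

**The algorithm.** We use data splitting. If $\lambda=\lambda_1+\lambda_2$ and $W'$ is a fresh GOE matrix, then
$$\sqrt{\lambda_1/\lambda}\,X+\sqrt{\lambda_2/\lambda}\,W'\qquad\text{and}\qquad\sqrt{\lambda_2/\lambda}\,X-\sqrt{\lambda_1/\lambda}\,W'$$
have signal strengths $\lambda_1,\lambda_2$ and independent noise.

*Step 1: reach the fixed point.* Run the AMP stage with $\eta_0$ small and $\ell$ large, both depending on $\varepsilon$. Put $\xi=P_\ell^\perp\theta$.

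Take $P_\ell^\perp XP_\ell^\perp$, fill the removed blocks with fresh GOE noise, and split the result with $\lambda_2=\kappa$. This gives
$$X_j=\frac{\sqrt{\lambda_j}}n\,\xi\xi^{\mathsf T}+W_j,\qquad j=1,2.$$
Here $W_1,W_2$ are independent GOE matrices, independent of $\theta$ and of the AMP stage. A product with either $X_j$ takes one query to $X$.

*Step 2: search the nearly unstable directions.* This is the main step, and it is proved in Appendix C.

**Lemma 5.** *Let $\kappa\le\omega\le1$. If $\eta_0$ is small and $\ell$ is large, then $O(\log n)$ products with $X_1$ and a hint of cost $C\omega^3n$ yield a unit vector $v$ with*
$$\langle\xi,v\rangle^2/n\ge c\omega\qquad\text{whp}.$$
*The construction does not use $W_2$. The constants do not depend on $\varepsilon$ or $\omega$.*

*Step 3: make the guess independent of the noise.* The vector $v$ depends on $W_1$, so state evolution does not apply to it. We therefore compute $X_2v$.

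Process this answer as in Lemma 3, using a hint for $\langle\xi,v\rangle$ and the known approximation to $P_\ell\theta$. Up to $o(1)$ in total variation, the result is a Gaussian observation of $\theta$ with strength $\kappa\langle\xi,v\rangle^2/n$. Add noise to lower its strength to the deterministic value $\eta=c\kappa\omega/2$.

Whp, the conditional law of this observation, given $\theta$, $W_1$ and the past, is within $o(1)$ of $\mathsf N(\sqrt\eta\,\theta,I_n)$. It can thus be coupled with a further increment of $Y$, of length $\eta$, that is independent of $W_1$. Discard everything else from Steps 2 and 3.

*Step 4: resume AMP on $X_1$.* Continue to query posterior means, orthogonalized against the earlier ones. By Lemma 3, once $Y_s$ is known, one query reveals $Y$ up to time
$$\eta+\lambda f(s)-\kappa\big(f(s)-f(t_{\ell-1})\big).$$
We may assume $s_*\le t_{\ell-1}$. By (5) and $f'\le K^4$, this time exceeds $s$ by at least $\eta-C\kappa^2$ for all $s\in[t_{\ell-1},s_q]$.

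Take $\omega=C'\kappa$ with $C'$ large, so that this margin is positive. After boundedly many queries the method knows $m_{s_q}$, whose overlap tends to $f(s_q)>q$. The total cost of the hints is at most $C\kappa^3n$. Lemma 2 gives $\gamma(q)\le C\kappa^3$, which completes parts (a) and (c).

**Selection.** For part (b), first split off a validation matrix $X_3$ of strength $\varepsilon$. The remaining strength is $\lambda_c-2\varepsilon$, where the barrier has the same order.

Apply the method above to the remaining data, with a target $q'\in(q,f(s_+))$. Let $\gamma_0=C\Delta$ bound its cost per coordinate. Whp, one of $e^{2\gamma_0n}$ runs without hints has overlap at least $q'$.

For each normalized output $v$, the score $v^{\mathsf T}X_3v$ is $\sqrt\varepsilon\,Q(v)$ plus an $\mathsf N(0,2/n)$ error. Whp, all these errors are at most $3\sqrt{\gamma_0}$ in absolute value. The output with the highest score therefore has overlap at least $q'-6\sqrt{\gamma_0/\varepsilon}$. This exceeds $q$ for small $\varepsilon$, because $\Delta/\varepsilon\to0$. ∎

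## Appendix A. Achieving the Parisi bound

We prove Theorem 1(b). Duality produces a law for a single coordinate, and we then build a method for which that law is the intended rare event.

### A.1 The dual problem

A *scenario* is a filtered probability space carrying a Brownian motion $B$ for the filtration and a variable $\Theta\in[-K,K]$. Here $\Theta$ need not have law $\mu$ or be independent of $B$.

Let $M_s=\mathbb E[\Theta\mid\mathcal F_s]$, and let $\pi$ be the conditional law of $\Theta$ given $\mathcal F_S$. Set
$$J=\mathbb E\,\mathrm{KL}(\pi\|\mu)-\mathbb E[\Theta B_S]+\frac12\int_0^S\mathbb E(\Theta-M_s)^2\,\mathrm ds .$$
Note that $J\ge-K\sqrt S$.

**Lemma A.1.** *Let $L\ge3$ and $h=S/L$. Some scenario has $J\le\Gamma(q)+h$ and $\mathbb EM_{jh}^2\ge(j-1)h/\lambda$ for $1\le j\le L$.*

*Proof.* Given a step function $x\ge1$, solve
$$\mathrm dZ_s=x(s)\,\partial_z\Phi_x(s,Z_s)\,\mathrm ds+\mathrm dB_s,\qquad Z_0=0.$$
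Draw $\Theta$ from $\pi(\mathrm d\vartheta)\propto e^{Z_S\vartheta-S\vartheta^2/2}\mu(\mathrm d\vartheta)$.

Differentiating (1) shows that $\partial_z\Phi_x(s,Z_s)$ is a bounded martingale. Its terminal value is the mean of $\pi$, so it equals $M_s$. Consequently
$$\mathbb E[\Theta Z_S]=\mathbb E[\Theta B_S]+\int_0^Sx\,\mathbb EM^2,\qquad \mathbb E\,\Phi_x(S,Z_S)=\Phi_x(0,0)+\frac12\int_0^Sx\,\mathbb EM^2 .$$
Also $\mathbb E\,\mathrm{KL}(\pi\|\mu)=\mathbb E[\Theta Z_S-S\Theta^2/2-\Phi_x(S,Z_S)]$. Combining these identities, this scenario satisfies
$$J+\frac12\int_0^S(x(s)-1)\Big(\frac s\lambda-\mathbb EM_s^2\Big)\mathrm ds=\mathcal P(x)\le\Gamma(q). \tag{6}$$

For any scenario with finite $J$, put $c_j=\int_{(j-1)h}^{jh}(s/\lambda-\mathbb EM_s^2)\,\mathrm ds$. The vectors $(J-\Gamma(q),c_1,\dots,c_L)$ form a convex set, since scenarios can be mixed by a coin toss at time zero.

Suppose this set is at positive distance from the nonpositive orthant. Then there are weights $w_j\ge0$ such that
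$$w_0(J-\Gamma(q))+\sum_{j\ge1}w_jc_j$$
is bounded below by a positive constant. Since $J$ is bounded below, we can increase $w_0$ slightly and rescale to get $w_0=1$. Taking $x=1+2w_j$ on the $j$th interval contradicts (6).

Hence some scenario has $J\le\Gamma(q)+h$ and $c_j\le h^2/(2\lambda)$ for every $j$. The claim follows because $\mathbb EM_s^2$ is nondecreasing. ∎

### A.2 The law of one coordinate

Take this scenario, and write $M_j$ for $M_{jh}$. Let $\bar a=\sqrt{h/\lambda}$, and let $U_3,\dots,U_L$ be independent standard Gaussians.

We construct orthonormal variables $V_3,\dots,V_L$ with $\mathbb E[\Theta V_j]=\bar a$. Each $V_j$ is a function of $M_2,\dots,M_{j-1}$ and $U_3,\dots,U_j$. Given the earlier ones, put
$$\tilde M=M_{j-1}-\bar a\sum_{3\le i<j}V_i .$$
This is orthogonal to them, and
$$\mathbb E[\Theta\tilde M]=\mathbb E\tilde M^2=\mathbb EM_{j-1}^2-(j-3)\bar a^2\ge\bar a^2 .$$
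A suitable unit-variance combination of $\tilde M$ and $U_j$ therefore serves as $V_j$.

Define
$$\mathsf y_j=\frac{B_{jh}-B_{(j-1)h}}{\sqrt h}+\sqrt h\,M_{j-1},\qquad 3\le j\le L.$$
Let $\nu$ be the law of $(\Theta,U,M_2,\mathsf y_3,M_3,\dots,\mathsf y_L,M_L)$.

Define a second law $\nu_1$ as follows. Draw $\Theta\sim\mu$ and independent standard Gaussians $U_j$. Then, in the listed order, draw $\mathsf y_j\sim\mathsf N(\sqrt h\,\Theta,1)$, and draw $M_j$ from its $\nu$-conditional law given the preceding $M$'s and $\mathsf y$'s. Let $\nu_0$ be defined in the same way, but with $\mathsf y_j\sim\mathsf N(0,1)$.

The chain rule and convexity give
$$\mathrm{KL}(\nu\|\nu_0)\le\frac h2\sum_{j=3}^L\mathbb EM_{j-1}^2+\mathbb E\,\mathrm{KL}(\pi\|\mu).$$
Moreover,
$$\mathbb E_\nu\log\frac{\mathrm d\nu_1}{\mathrm d\nu_0}=\mathbb E[\Theta(B_S-B_{2h})]+h\sum_{j=3}^L\Big(\mathbb EM_{j-1}^2-\frac12\mathbb E\Theta^2\Big).$$
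Subtract, and compare the monotone Riemann sum with its integral. This yields
$$\mathrm{KL}(\nu\|\nu_1)\le J+C\sqrt h\le\Gamma(q)+C'\sqrt h. \tag{7}$$

### A.3 The method

The method keeps one copy of $U_j,M_j,V_j,\mathsf y_j$ for each coordinate. It generates $U_j,M_j,V_j$ coordinatewise by the rules of $\nu_1$, which do not involve $\Theta$. It obtains the query $v_j$ by orthonormalizing the vector $V_j$ against the earlier queries, and sets
$$\mathsf y_j=\sqrt nP_j^\perp Xv_j+\sqrt{hn}\,\bar a\sum_{3\le i\le j}v_i+P_jg'_j ,$$
where $g_j'$ is a fresh standard Gaussian vector. The output is $M_L$.

Let $E_n$ be the event that the empirical second moments of all these variables, together with $\theta$, are within $\delta_n$ of their values under $\nu$. Here $\delta_n\to0$ slowly. The law of large numbers, applied also to $\log(\mathrm d\nu/\mathrm d\nu_1)$, gives
$$\nu_1^{\otimes n}(E_n)\ge e^{-n\mathrm{KL}(\nu\|\nu_1)-o(n)}.$$

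The actual run differs from $\nu_1^{\otimes n}$ only in the conditional means of the vectors $\mathsf y_j$. Under both laws, these vectors are conditionally Gaussian with identity covariance. On $E_n$ we have $a_j=\bar a+o(1)$, so each actual mean is within $o(\sqrt n)$ of $\sqrt h\,\theta$. Also $\|\mathsf y_j\|=O(\sqrt n)$ there. The density ratio of the two laws is therefore $e^{o(n)}$ on $E_n$.

Finally, on $E_n$,
$$Q(M_L)=\mathbb EM_L^2+o(1)\ge q-h/\lambda-o(1).$$
Taking $h$ small in (7) proves Theorem 1(b). ∎

## Appendix B. Proof of the explicit lower bounds (Lemma 4)

For any vectors $u\ne m$, optimizing over the length of $u-m$ gives
$$G(u)-G(m)\le\frac{\langle\theta-m,v\rangle_+^2}n,\qquad v=\frac{u-m}{\|u-m\|}. \tag{8}$$

Let $v$ be a unit vector determined by $(Y_r)_{r\le s}$ and independent randomness. The posterior of $\theta$ is a product measure, so Hoeffding's inequality gives
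$$\mathbb P\big(\langle\theta-m_s,v\rangle>K\sqrt{2t}\big)\le e^{-t}. \tag{9}$$

Now let either $m=0$ and $\Sigma=nf(s)$, or $m=m_{s_0}$ and $\Sigma=\mathbb E[\|m_s-m\|^2\mid Y_{s_0}]$ with $s_0<s$. The squared coordinates of $m_s-m$ are at most $4K^2$. They are independent, conditionally on $Y_{s_0}$ in the second case. Bernstein's inequality gives $\|m_s-m\|\le\sqrt\Sigma+2K\sqrt t$ except with probability $e^{-t}$. Together with (9),
$$\mathbb P\big(\langle\theta-m,v\rangle>\sqrt\Sigma+4K\sqrt t\big)\le2e^{-t}. \tag{10}$$

**Luck.** Apply (8) and (10) with $m=0$ in Lemma 1, and let $\eta\to0$. Every method reaches overlap $s/\lambda$ with probability at most
$$\exp\Big\{-\frac{n\big(\sqrt{s/\lambda}-\sqrt{f(s)}\big)_+^2}{16K^2}+o(n)\Big\}.$$
Since $s/\lambda<q$, Theorem 1(b) gives the bound on $\Gamma(q)$.

**Side information.** Suppose that $2K^2R+3\delta<s/\lambda-f(s)$ for some $\delta>0$. In Lemma 1, let $\mathcal A$ be the event $\log(\mathrm dP_\theta/\mathrm dP_0)\le Rn$.

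For small $\eta$, (8) shows that $G(u_s)\ge s/\lambda-C\eta$ forces one of the events
$$G(m_s)>f(s)+\delta,\qquad\langle\theta-m_s,v\rangle_+^2>n(2K^2R+\delta).$$
The first does not involve the seed and has probability at most $e^{-c(\delta)n}$. For the second, intersected with $\mathcal A$, replace $P_\theta$ by $P_0$ and use (9). Its probability is at most $e^{-n\delta/(2K^2)}$. Neither rate depends on $\eta$, so Lemma 1 shows that the method fails whp.

**Time.** The idea is to make all restarts share the part of the channel that AMP can see, so that no run can be lucky on that part.

Suppose a method succeeds with conditional probability at least $e^{-\gamma n}$ whp. Precede it by the AMP stage, run with an independent seed and without hints. The method ignores these answers, so its output is unchanged.

Take $\alpha$ from Section 5.2. Then $s_0=\lambda f(t_{\ell-1})$ is as close to $s_*$ as we wish. Let
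$$\mathcal A=\big\{G(m_{s_0})\le f(s_0)+\delta,\quad\Sigma/n\le f(s)-f(s_0)+\delta\big\}.$$
Both statistics are averages of bounded continuous functions of the coordinates of $(\theta,Y_{s_0})$.

With hints, $a_{\le\ell}\to\alpha$, and (3) gives
$$\sqrt\lambda\sum_{t\le\ell}\alpha_ty_t=s_0\theta+\sqrt\lambda\sum_{t\le\ell}\alpha_tg_t+o_{\mathbb P}(\sqrt n).$$
So the event $\mathcal T$ of Lemma 1 holds whp with hints. By Lemma 2, its conditional probability without hints is whp at least $e^{-\eta_0K^2n-o(n)}$.

Given $(\theta,X)$, the event $\mathcal T$ is independent of the method's success. Therefore
$$\mathbb P(Q(\hat\theta)\ge q,\,\mathcal T)\ge e^{-(\gamma+\eta_0K^2)n-o(n)}.$$
Bound the left side using Lemma 1, (8) and (10), with $m=m_{s_0}$. Letting $\eta\to0$ gives
$$\gamma+\eta_0K^2\ge\frac{\Big(\sqrt{s/\lambda-f(s_0)-\delta}-\sqrt{f(s)-f(s_0)+\delta}\Big)_+^2}{16K^2}.$$
Let $\delta\to0$, $\ell\to\infty$ and $\eta_0\to0$, and use $f(s_*)=s_*/\lambda$. ∎

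## Appendix C. Proof of the search step (Lemma 5)

We use the isotropic deformed semicircle law [Pas72, KY17]. Let $D_n$ be uniformly bounded diagonal matrices whose empirical laws converge to $\varrho$. Let $w_n$ be vectors of bounded norm, and let $W$ be an independent GOE matrix. For fixed $\Im z>0$,
$$w_n^{\mathsf T}\Big[(D_n-\sqrt{\lambda_1}W-z)^{-1}-(D_n-z-\lambda_1\mathsf g(z))^{-1}\Big]w_n\to0$$
in probability, and the same holds for the normalized trace. Here $\mathsf g(z)$ is the unique solution in the upper half-plane of $\mathsf g=\int(r-z-\lambda_1\mathsf g)^{-1}\varrho(\mathrm dr)$.

**The matrix to be searched.** Let $d=\operatorname{Var}(\Theta\mid Y_{t_{\ell-1}})$, and let $d_i$ be its value at coordinate $i$. Put $\tilde d=d+\eta_0$ and $D=\operatorname{diag}(\tilde d_i)$. For $\omega\ge0$, define
$$d_\omega=\frac{\tilde d}{1+\omega\tilde d},\qquad b(\omega)=\omega+\lambda_1\mathbb Ed_\omega,\qquad H(\omega)=\mathbb E[d\,d_\omega],\qquad\zeta=b(\omega)-b(0).$$

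As $\ell\to\infty$ and then $\eta_0\to0$, both $b'(0)$ and $1-\lambda_1H(0)$ tend to $1-(\lambda-\kappa)f'(s_*)\asymp\kappa$. Also $\mathbb Ed^2$ is close to $1/\lambda_c$, and $d\le K^2$. Hence $b''=2\lambda_1\mathbb Ed_\omega^3$ and $-H'=\mathbb E[d\,d_\omega^2]$ are of order one on $[0,1]$.

For suitable $\eta_0$ and $\ell$, it follows that $b'>0$ and $\lambda_1H<1$ on $[0,\infty)$. It also follows that, for $\kappa\le\omega\le1$,
$$b'(\omega)\asymp\omega,\qquad1-\lambda_1H(\omega)\asymp\omega,\qquad\zeta\asymp\omega^2. \tag{11}$$

Define
$$A=D^{-1}+b(0)-\sqrt{\lambda_1}X_1=A_0-\frac{\lambda_1}n\xi\xi^{\mathsf T},\qquad A_0=D^{-1}+b(0)-\sqrt{\lambda_1}W_1 .$$

**Its spectrum.** On the unit sphere, the increments of $w^{\mathsf T}W_1w$ are dominated by those of $2\langle g,w\rangle/\sqrt n$, with $g$ standard Gaussian. The Sudakov–Fernique inequality, applied conditionally on $D$, gives
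$$\mathbb E\max_{\|w\|=1}\big[\sqrt{\lambda_1}\,w^{\mathsf T}W_1w-w^{\mathsf T}D^{-1}w\big]\le\frac{\lambda_1}n\,\mathbb E[g^{\mathsf T}Dg]=b(0)+o_{\mathbb P}(1).$$
By Gaussian concentration, $A_0\succeq-o_{\mathbb P}(1)$.

The pair $z=-b(\omega)$, $\mathsf g=\mathbb Ed_\omega$ solves the equation above with $D_n=D^{-1}$. If $\omega>0$ is moved slightly into the lower half-plane, both $z$ and $\mathsf g$ move into the upper half-plane, because $b'>0$. So this is the correct solution.

The convergence extends to real $\zeta>0$, since the resolvent is bounded near these points. By (4), $n^{-1}\sum_i\xi_i^2\phi(d_i)\to\mathbb E[d\,\phi(d)]$ for bounded continuous $\phi$. Therefore
$$\frac1n\operatorname{Tr}(A_0+\zeta)^{-1}\to\mathbb Ed_\omega,\qquad\frac1n\xi^{\mathsf T}(A_0+\zeta)^{-1}\xi\to H(\omega).$$

Since $\lambda_1H<1$, for each fixed $\zeta>0$ the matrix $A+\zeta$ is positive definite whp. Thus $A\succeq-o_{\mathbb P}(1)$. The Sherman–Morrison formula gives
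$$\frac1n\operatorname{Tr}(A+\zeta)^{-1}\to\mathbb Ed_\omega,\qquad\frac1n\xi^{\mathsf T}(A+\zeta)^{-1}\xi\to\frac{H}{1-\lambda_1H}.$$
These functions of $\zeta$ are convex, so their derivatives converge too.

Let $F=\zeta(A+\zeta)^{-1}$, so that $\|F\|_{\rm op}\le1+o_{\mathbb P}(1)$. By (11),
$$\frac{\operatorname{Tr}F^2}n\to\frac{\zeta^2\,\mathbb Ed_\omega^2}{b'}\asymp\omega^3,\qquad\frac{\|F\xi\|^2}n\to\frac{-\zeta^2H'}{(1-\lambda_1H)^2\,b'}\asymp\omega. \tag{12}$$
In words, $F$ keeps a fraction $\omega^3$ of the dimensions but a fraction $\omega$ of the signal.

**The guess.** The method draws $w\sim\mathsf N(0,I_n)$ and returns $v=Fw/\|Fw\|$. The helper instead draws $w\sim\mathsf N(\omega F\xi,I_n)$. By (12), the cost is whp
$$\tfrac12\omega^2\|F\xi\|^2+o(n)\le C\omega^3n .$$
With this hint, whp
$$\langle\xi,Fw\rangle=\omega\|F\xi\|^2+o(n)\ge c\omega^2n,\qquad\|Fw\|^2\le C\omega^3n .$$
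Hence $\langle\xi,v\rangle^2/n\ge c\omega$.

The condition number of $A+\zeta$ is whp bounded independently of $n$. So $O(\log n)$ Richardson iterations compute $Fw$ with negligible error. ∎

## Appendix D. Proofs for sparse PCA

Put $N=k^2/n=\rho^2n$ and $\Lambda=\log(1/\rho)$, so that $\mathcal E_n=N\Lambda$. At time $s=\rho\tau$, the normalized channel output is
$$\mathsf y=Y_s/\sqrt s=\sqrt\tau\,\sigma+g,\qquad g\sim\mathsf N(0,I_n).$$

### D.1 Proof of Theorem 3(a)

The event $\|\theta\|^2>4n$ has probability at most $e^{-k}$, which is negligible. Apply Lemma 1 with $K=2$, $\ell=0$ and $\eta=\rho^3$. Its prefactor is $e^{o(N\Lambda)}$.

Let $\tau=\operatorname{arccosh}(1/\lambda)$. It suffices to bound the probability that a unit vector $v$, determined by the channel up to time $\rho\tau$ and independent randomness, satisfies
$$\langle\sigma,v\rangle\ge\sqrt{N(\tau/\lambda-o(1))}. \tag{13}$$

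Fix $0<\beta<c(\lambda)$. Choose $\delta>0$ with $2\delta+\sqrt{\beta+\sinh\tau+\delta}<\sqrt{\tau/\lambda}$, and put $\omega=\delta/(2\beta)$. Partition the coordinates into
$$I_0=\{i:|\mathsf y_i|>\Lambda^{3/4}\},\qquad I_1=\{i\notin I_0:|v_i|>\omega/\sqrt N\},$$
and the remaining set $I_2$.

Given the observations, the $\sigma_i$ are independent, with means $\bar\sigma_i$. Outside $I_0$, each is nonzero with probability at most
$$p_*=2\rho\,e^{\sqrt\tau\Lambda^{3/4}}=\rho^{1-o(1)}.$$

*Outliers.* Each coordinate lies in $I_0$ with probability at most $e^{-\Lambda^{3/2}/3}$. A union bound gives $|I_0|\le\delta^2N$, except with probability $e^{-cN\Lambda^{3/2}}$. These coordinates then contribute at most $\delta\sqrt N$ to (13).

*Large entries.* Since $|I_1|\le N/\omega^2$, the probability that $I_1$ contains at least $\beta N$ support coordinates is at most
$$2^{N/\omega^2}p_*^{\beta N}=e^{-(\beta-o(1))N\Lambda}.$$
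Otherwise $I_1$ contributes at most $\|v_{I_1}\|\sqrt{\beta N}$.

*Small entries: the mean.* Bayes' formula gives
$$\mathbb E\bar\sigma_i^2=\rho^2e^{-\tau}\,\mathbb E\frac{\sinh^2(\sqrt\tau g_1)}{1-\rho+\rho e^{-\tau/2}\cosh(\sqrt\tau g_1)}\le\frac{\rho^2\sinh\tau}{1-\rho}.$$
The variables $\bar\sigma_i^2\mathbf 1_{i\notin I_0}$ are independent and at most $p_*^2$. By Hoeffding's inequality, their sum is at most $N(\sinh\tau+\delta)$, except with the negligible probability $e^{-n\rho^{o(1)}}$. Hence
$$\sum_{i\in I_2}\bar\sigma_iv_i\le\|v_{I_2}\|\sqrt{N(\sinh\tau+\delta)}.$$

*Small entries: the fluctuation.* Let $t=\Lambda\sqrt N/(2\omega)$, so that $|tv_i|\le\Lambda/2$ on $I_2$. Using $e^r-1-r\le r^2e^{|r|}$, and conditioning on the observations,
$$\log\mathbb E\exp\Big\{t\sum_{i\in I_2}(\sigma_i-\bar\sigma_i)v_i\Big\}\le p_*\rho^{-1/2}t^2=o(N).$$
So this sum exceeds $\delta\sqrt N$ with probability at most $e^{-\beta N\Lambda+o(N)}$.

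Outside these exceptional events, the Cauchy–Schwarz inequality gives
$$\langle\sigma,v\rangle\le\sqrt N\big(2\delta+\sqrt{\beta+\sinh\tau+\delta}\big),$$
which contradicts (13). Letting $\beta\uparrow c(\lambda)$ completes the proof. ∎

### D.2 Proof of Theorem 3(b)

Fix $\beta>c(\lambda)$. The method guesses a set $I$ of $\lceil\beta N\rceil$ coordinates together with signs. The helper chooses them uniformly from the true signed support, at cost $(\beta+o(1))N\Lambda$.

The normalized signed indicator $v_1$ has $Q(v_1)\ge\beta\rho$. We query it and use Lemma 3 with $\eta_0=0$. Below, $\tau$ runs through a deterministic sequence of times that the method has reached.

*First phase.* For a fixed $\tau>0$, query $w=\sinh(\sqrt\tau\,\mathsf y)$. The law of large numbers gives
$$\|w\|^2/n\to e^\tau\sinh\tau,\qquad\langle\sigma,w\rangle/k\to e^{\tau/2}\sinh\tau .$$
Hence $Q(w)=(1+o(1))\rho\sinh\tau$. Since $\|w_I\|^2=o_{\mathbb P}(n)$, the vectors $w$ and $v_1$ are asymptotically orthogonal.

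The method thus advances from $\tau$ to $\lambda(\beta+\sinh\tau)-o(1)$. This exceeds $\tau$ by at least $\lambda(\beta-c(\lambda))-o(1)$. Boundedly many queries therefore reach any constant $\tau_0$.

*Second phase.* For $\tau\ge\tau_0$, query the vector
$$w_i=\operatorname{sign}(\mathsf y_i)\,\mathbf 1\{|\mathsf y_i|\ge\sqrt\tau/2\}.$$
Each $w_i$ differs from $\sigma_i$ with conditional probability at most $2e^{-\tau/8}$. By Chernoff bounds, except with probability $e^{-c\sqrt k}$, there are at most $12ne^{-\tau/8}+\sqrt k$ errors. Of these, at most $24ke^{-\tau/8}+\sqrt k$ lie on the support.

For large $\tau_0$, this gives $Q(w)\ge c\min(1,\rho e^{\tau/8})$. The method advances to at least $\min(2\tau,c'/\rho)$, so it reaches $\tau=c'/\rho$ after $O(\log n)$ queries. At that point $w$ has $o(k)$ errors, and $Q(w)=1-o(1)$.

The hints of Lemma 3 cost $O(\log^2n)=o(N\Lambda)$. By Lemma 2, whp one of $e^{(\beta+o(1))N\Lambda}$ runs without hints succeeds.

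*Selection.* Split off a validation matrix of small constant strength before starting, and score the outputs as in Section 5.4. There are $e^{o(n)}$ candidates, so selection loses $o(1)$ in overlap. Polynomial factors in the running time are $e^{o(N\Lambda)}$. Since $c(\cdot)$ is continuous, we finish by letting the validation strength tend to zero and $\beta$ tend to $c(\lambda)$ slowly with $n$. ∎
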